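\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\GP}{K_{\mathrm{NNGP}}}
\newcommand{\NTK}{K_{\mathrm{NTK}}}
\newcommand{\UNK}{K_{\mathrm{UNK}}}
\newcommand{\Kbar}{\overline{K}}

\title{The Unified Neural Kernel: A Counterexample\\ and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two kernels describe infinitely wide neural networks: the Neural Network Gaussian Process (NNGP) kernel and the Neural Tangent Kernel (NTK). The main theorem of Zhang, Chen, Tian, and Lu (arXiv:2403.17467) asserts that a modified gradient flow induces a Unified Neural Kernel (UNK) that starts at the NTK and tends to the NNGP kernel. We show that this theorem is false as stated, for every nonconstant Lipschitz activation, so it has no proof at full strength. We then prove a corrected theorem, in which the parameters follow Langevin dynamics and the kernel is averaged over time. Both limiting properties then hold for every depth and every Lipschitz activation, with the widths growing at arbitrary rates. The long-time identity behind the correction is due to Avidan, Li, and Sompolinsky. Our proof, which includes the infinite-width limit, consists of a law of large numbers for a $4\times4$ matrix and the differentiation of a function of one variable. The corrected theorem concerns the loss-free dynamics. For smooth activations, we also show that a training loss changes the underlying inner products by amounts that vanish in probability.

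\medskip\noindent
\textbf{Keywords:} Unified Neural Kernel, Neural Network Gaussian Process, Neural Tangent Kernel, Langevin Dynamics, Counterexample, Convergence
\end{abstract}

\section{Introduction}\label{sec:intro}
A randomly initialized neural network becomes easier to analyze as its layers widen, because averages over neurons become deterministic. Two such averages have received most of the attention. Inner products of activations give the NNGP kernel, which governs Bayesian inference~\cite{neal,lee18}. Inner products of parameter gradients give the NTK, which governs gradient descent~\cite{jacot}. It is natural to look for one time-dependent kernel that contains both.

Zhang et al.~\cite[Theorem 1]{zhang} propose such a kernel. They add a multiple $\lambda$ of the initial parameters to the gradient. They state that the resulting kernel is an exponential factor times the tangent kernel, that it equals the NTK if $\lambda=0$ or $t=0$, and that it tends to the NNGP kernel as $t\to\infty$ if $\lambda\ne0$.

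Our aim was a simpler proof of that theorem. \emph{We do not prove it, because it is false.} The reason is short. In the first layer the tangent kernel always equals the NNGP kernel, so the exponential factor must tend to one. In the second layer the tangent kernel diverges along the proposed flow, so the factor must tend to zero.

\begin{table}[!htb]
\centering
\caption{The statement of~\cite[Theorem 1]{zhang} and its correction.}\label{tab:compare}
\begin{tabular}{l|l|l}
\toprule
\textbf{Properties} & \textbf{Original statement} & \textbf{Corrected statement}\\
\midrule
Dynamics & drift $-\lambda\Theta_0$ & drift $-\eta|\lambda|\Theta_t$ and noise\\
Exponential factor & multiplies the tangent kernel & weights its time average\\
Link to inner products of activations & false (Theorem~\ref{thm:false}) & Eq.~\eqref{eq:secant}\\
NTK if $\lambda=0$ or $t=0$ & false for the kernel as defined & Theorem~\ref{thm:main}(i)\\
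NNGP as $t\to\infty$ & false (Theorem~\ref{thm:false}) & Theorem~\ref{thm:main}(ii)\\
\bottomrule
\end{tabular}
\end{table}

This paper gives the counterexample and a short proof of a corrected theorem; Table~\ref{tab:compare} lists the differences. The proof rests on one function. Let $F(\rho)$ be the covariance of two wide networks whose parameters have correlation $\rho$. The NTK is the slope of $F$ at $\rho=1$, and the NNGP kernel is the slope of the chord of $F$ over $[0,1]$. The chord over $[\rho,1]$ therefore passes from one kernel to the other as the parameters forget their initial values.

Section~\ref{sec:pre} fixes notation and reviews earlier work. Section~\ref{sec:unify} contains the counterexample and the corrected theorem. Section~\ref{sec:properties} treats the convergence rate and the effect of a loss, and Section~\ref{sec:conclusions} summarizes. Full proofs are in the appendix.

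\section{Preliminary}\label{sec:pre}
We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\mathrm{op}}$ is the operator norm, and $\circ$ is the entrywise product. For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite. Constants $C$ may change from line to line and never depend on the hidden widths. The activation $\phi$ is Lipschitz, and we set $\phi'=0$ on the null set where the derivative does not exist.

\subsection{NNGP and NTK}
Fix a depth $L$ and a scale $\sigma>0$. The network with widths $n_0,\dots,n_L$ is
\begin{equation}\label{eq:net}
s^{(0)}=x,\qquad
u^{(l-1)}=\sigma\Big(\frac{s^{(l-1)}}{\sqrt{n_{l-1}}},\,1\Big),\qquad
h^{(l)}=\Theta^{(l)}u^{(l-1)},\qquad
s^{(l)}=\phi(h^{(l)}),\qquad l\in[L],
\end{equation}
where $\Theta^{(l)}=[W^{(l)},b^{(l)}]$ holds the weights and biases. The initial parameters $\Theta_0$ are i.i.d.\ $\mathcal N(0,1)$. This is the usual NTK parametrization~\cite{jacot}. The normalization of~\cite{zhang} is discussed in Subsection~\ref{subsec:false}.

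\paragraph{Neural Network Gaussian Process (NNGP).} The NNGP kernel is given by
\[
\GP^{(1)}(x,x')=\sigma^2\big(1+\langle x,x'\rangle/n_0\big),\qquad
\GP^{(l+1)}(x,x')=\sigma^2\big(1+\E[\phi(U)\phi(V)]\big),
\]
where $(U,V)$ is centered Gaussian with the Gram matrix of $\GP^{(l)}$ on $(x,x')$ as its covariance.

\paragraph{Neural Tangent Kernel (NTK).} With the same $(U,V)$, and with the inputs suppressed,
\[
\NTK^{(1)}=\GP^{(1)},\qquad
\NTK^{(l+1)}=\GP^{(l+1)}+\sigma^2\,\E[\phi'(U)\phi'(V)]\,\NTK^{(l)} .
\]

\paragraph{Two parameter vectors.} For a random pair $(\Theta,\Theta')$, define the activation kernel and the tangent kernel by
\begin{equation}\label{eq:SG}
S^{(l)}=\lim\E\big\langle u^{(l-1)}(x;\Theta),u^{(l-1)}(x';\Theta')\big\rangle,\qquad
G^{(l)}=\lim\E\big\langle\nabla h^{(l)}_1(x;\Theta),\nabla h^{(l)}_1(x';\Theta')\big\rangle .
\end{equation}
Here $\nabla$ is the gradient in all parameters, and the limit is $\min(n_1,\dots,n_{L-1})\to\infty$. For the pair $(\Theta_t,\Theta_{t'})$ on a trajectory, we write $S^{(l)}(t,t')$ and $G^{(l)}(t,t')$. Limits in time are always taken after the limit in width.

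\subsection{Related Studies}
The NNGP originates with Neal~\cite{neal} and was extended to deep networks by Lee et al.~\cite{lee18}, among others. Jacot et al.~\cite{jacot} obtained the NTK by sending the widths to infinity one after another. Simultaneous limits were proved by Arora et al.~\cite{arora} for ReLU and by Yang~\cite{yang} for general architectures. These two proofs follow backpropagation, and so must control the reuse of each weight matrix in the backward pass.

The closest work to our corrected theorem is that of Avidan et al.~\cite{avidan}, which predates~\cite{zhang}. Their Neural Dynamical Kernel is the two-time tangent kernel of the loss-free Langevin dynamics, multiplied by an exponential factor. They give its recursion, identify its initial value with the NTK, and show that its long-time integral is the NNGP kernel. They relate the last identity to the fluctuation--dissipation theorem. We take the dynamics and the time integral from them, and we claim neither the identity nor this mechanism as new. Bordelon and Pehlevan~\cite{bordelon} also study two-time kernels under Langevin training. At finite width, the stationary form of the identity is the classical Gaussian covariance representation; see~\cite{bobkov}.

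Our tools also have precedents. The layerwise law of large numbers is the standard route to the NNGP kernel~\cite{daniely,lee18}. Lemma~\ref{lem:price} is Price's formula~\cite{price}, with the Hermite proof used by Daniely et al.~\cite{daniely}. He et al.~\cite{he} differentiate a network in a random Gaussian direction in order to sample a process with NTK covariance. We use their device to compute the tangent kernel itself, which removes the backward pass from the proof of the simultaneous limit. Theorem~\ref{thm:train} adapts the lazy-training argument~\cite{jacot,chizat,lee19}; see~\cite{lewkowycz} for the effect of weight decay on the NTK.

\section{The Unified Kernel}\label{sec:unify}
Zhang et al.~\cite{zhang} consider a loss $\Loss$, a multiplier $\lambda\in\mathbb R$, a learning rate $\eta>0$, and the flow
\begin{equation}\label{eq:flow}
\frac{\dif\Theta_t}{\dif t}=-\nabla\Loss(\Theta_t)-\lambda\Theta_0 .
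\end{equation}
They define $\UNK^{(l)}(t)$ as the limit of $\E\langle s^{(l-1)}(x;\Theta_t),s^{(l-1)}(x';\Theta_t)\rangle$, which is $S^{(l)}(t,t)$ up to normalization and the bias term. Their Theorem 1 asserts, for every depth, every Lipschitz $\phi$, and every $l\in[L]$, that
\begin{equation}\label{eq:claim}
\UNK^{(l)}(t)=\exp\big(-\eta|\lambda|t/\sigma_t^2\big)\,G^{(l)}(t,t),
\end{equation}
where $\sigma_t^2$ is the parameter variance at time $t$. It includes a similar formula for the times $(t,0)$. It further asserts that (i) $\UNK^{(l)}(t)=\NTK^{(l)}$ if $\lambda=0$ or $t=0$, and (ii) $\UNK^{(l)}(t)\to\GP^{(l)}$ as $t\to\infty$ if $\lambda\neq0$.

\subsection{The Failure of the Original Statement}\label{subsec:false}
One neuron already gives a counterexample. Take $L=n_0=n_1=\sigma=1$ and $\phi(z)=z$, so that $h(x)=wx+b$. Here our normalization and that of~\cite{zhang} coincide. Use the square loss on the inputs $\pm1$ with labels $0$, namely $\Loss=\frac14\big(h(1)^2+h(-1)^2\big)=\frac12(w^2+b^2)$. The solution of Eq.~\eqref{eq:flow} is
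\[
\Theta_t=\big((1+\lambda)\e^{-t}-\lambda\big)\Theta_0,\qquad\text{so}\qquad \sigma_t^2\to\lambda^2 .
\]
At $x=x'=1$ we have $G^{(1)}(t,t)=\NTK^{(1)}=\GP^{(1)}=2$. For every $\lambda\neq0$, the right side of Eq.~\eqref{eq:claim} starts at $2$ and tends to $0$. It therefore does not tend to the NNGP kernel. Nor does it equal the inner product of the inputs, which is constant in time.

The next result shows that no choice of nonconstant activation and no other scalar factor would help.

\begin{theorem}\label{thm:false}
Let $L\ge2$, $\lambda\ne0$, and $x=x'$, and let $\phi$ be Lipschitz and nonconstant. Let $\Theta_t$ solve Eq.~\eqref{eq:flow} with $\Loss\equiv0$.
\begin{itemize}
\item[(a)] We have $S^{(2)}(0,0)=\GP^{(2)}<\NTK^{(2)}=G^{(2)}(0,0)$.
\item[(b)] No scalar function $a(t)$ satisfies $a(t)\,G^{(l)}(t,t)\to\GP^{(l)}$ as $t\to\infty$ for both $l=1$ and $l=2$.
\end{itemize}
\end{theorem}

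If the UNK is defined through activations, then part (a) contradicts both Eq.~\eqref{eq:claim} and property (i). If Eq.~\eqref{eq:claim} is taken as the definition, then part (b) contradicts property (ii). The proof is in Appendix~\ref{app:false}, and Section~\ref{sec:properties} extends the conclusion to nonzero losses.

The initial variance $\sigma^2/n_l$ used in~\cite{zhang} does not avoid the problem. With that choice and $\Loss\equiv0$, the first layer has $\sigma_t^2=(1-\lambda t)^2\sigma^2/n_1$. As $n_1\to\infty$, the right side of Eq.~\eqref{eq:claim} for $l=1$ then vanishes at every $t>0$ with $\lambda t\ne1$.

The argument in~\cite[Appendix B]{zhang} suggests the repair. It first relates the NNGP kernel to a \emph{time integral} of the kernel, and then states the same limit for the integrand. It also assumes that the parameters decorrelate over time, whereas the correlation is $\pm1$ in the examples above. We keep the integral and use dynamics that do decorrelate.

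\subsection{The Existence of the Corrected UNK}
Put $\kappa=\eta|\lambda|$ and $\rho_t=\e^{-\kappa t}$. Following~\cite{avidan}, replace Eq.~\eqref{eq:flow} by
\begin{equation}\label{eq:langevin}
\dif\Theta_t=-\nabla\Loss(\Theta_t)\dif t-\kappa\Theta_t\dif t+\sqrt{2\kappa}\dif B_t ,
\end{equation}
where $B_t$ is a standard Brownian motion independent of $\Theta_0$. The two dynamics agree when $\lambda=0$. If $\Loss\equiv0$, the coordinates of $\Theta_t$ are independent stationary Ornstein--Uhlenbeck processes with covariance $\e^{-\kappa|t-t'|}$. In particular $\sigma_t^2=1$, so $\rho_t$ is exactly the exponential factor in Eq.~\eqref{eq:claim}. We use it as a weight and define
\begin{equation}\label{eq:Kbar}
\Kbar^{(l)}(t)=\frac{\int_0^t\rho_\tau\,G^{(l)}(\tau,0)\dif\tau}{\int_0^t\rho_\tau\dif\tau}\quad\text{for }t>0,
\qquad \Kbar^{(l)}(0)=\lim_{t\downarrow0}\Kbar^{(l)}(t).
\end{equation}

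\begin{theorem}\label{thm:main}
Let $\phi$ be Lipschitz, let $l\in[L]$, and let $\Theta_t$ solve Eq.~\eqref{eq:langevin} with $\Loss\equiv0$. Then $S^{(l)}(t,t')$, $G^{(l)}(t,t')$, and $\Kbar^{(l)}(t)$ exist for all $t,t'\ge0$ and all inputs, and
\begin{equation}\label{eq:secant}
\Kbar^{(l)}(t)=\frac{S^{(l)}(t,t)-\rho_t\,S^{(l)}(t,0)}{1-\rho_t}\qquad\text{whenever }\kappa t>0 .
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] If $\lambda=0$ or $t=0$, then $\Kbar^{(l)}(t)=\NTK^{(l)}$.
\item[(ii)] If $\lambda\ne0$, then $\Kbar^{(l)}(t)\to\GP^{(l)}$ as $t\to\infty$.
\end{itemize}
\end{theorem}

Eq.~\eqref{eq:secant} takes the place of Eq.~\eqref{eq:claim}. It links inner products of activations, at equal and at different times, to exponentially weighted inner products of gradients.

The proof has two steps. First, the derivative of the network in a random direction is computed by a forward pass, so one law of large numbers gives recursions for both $S^{(l)}$ and $G^{(l)}$. Second, as functions of the parameter correlation $\rho$, the recursion for $G^{(l)}$ is the derivative of the recursion for $F=\rho S^{(l)}$. Thus $\Kbar^{(l)}(t)$ is the mean of $F'$ over $[\rho_t,1]$. Appendix~\ref{app:main} gives the whole argument and uses no other theorem of this paper.

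\subsection{Examples and Corollaries}
\paragraph{Example related to linear networks.} Let $\phi(z)=z$ and $\sigma=1$, and put $q=\GP^{(1)}(x,x')$. In the second layer $F(\rho)=\rho+q\rho^2$, so
\begin{equation}\label{eq:linear}
\Kbar^{(2)}(t)=1+q+q\,\e^{-\kappa t}.
\end{equation}
For $\kappa>0$, this moves from $\NTK^{(2)}=1+2q$ to $\GP^{(2)}=1+q$.

\paragraph{Example related to a nonstationary start.} The initial variance does not affect the long-time limit. This recovers the identity of Avidan et al.~\cite{avidan} for the network in Eq.~\eqref{eq:net}.

\begin{corollary}\label{cor:start}
In Theorem~\ref{thm:main}, let $\lambda\neq0$ and let $\Theta_0$ instead have i.i.d.\ $\mathcal N(0,\sigma_0^2)$ entries with $\sigma_0>0$. Then
\[
\lim_{t\to\infty}\kappa\int_0^t\e^{-\kappa(t-t')}G^{(l)}(t,t')\dif t'=\GP^{(l)} .
\]
\end{corollary}
The proof is in Appendix~\ref{app:start}.

\section{Convergence and Stability under Training}\label{sec:properties}
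This section gives two supplements to Theorem~\ref{thm:main}. The first shows that the passage from the NTK to the NNGP kernel is monotone and exponentially fast.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, the kernel $\Kbar^{(l)}(t)$ is nonincreasing in $t$ for the order $\preceq$, and
\[
0\preceq\Kbar^{(l)}(t)-\GP^{(l)}\preceq\e^{-\kappa t}\big(\NTK^{(l)}-\GP^{(l)}\big).
\]
\end{theorem}
In particular, $\Kbar^{(l)}(t)$ is positive semidefinite. Eq.~\eqref{eq:linear} attains the upper bound. Appendix~\ref{app:rate} contains the proof.

The second supplement restores the loss under stronger assumptions. Fix training inputs $x_1,\dots,x_N$ and let
\begin{equation}\label{eq:loss}
\Loss(\Theta)=\ell\big(h^{(L)}(x_1;\Theta),\dots,h^{(L)}(x_N;\Theta)\big),\qquad
\nabla\ell\text{ locally Lipschitz},\qquad \|\nabla\ell(z)\|\le C(1+\|z\|).
\end{equation}
The square loss and the softmax cross-entropy are of this form.

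\begin{theorem}\label{thm:train}
Let $\phi$ and $\phi'$ be Lipschitz, let $L\ge2$ and $n_1=\dots=n_{L-1}=n$, and let $\Loss$ satisfy Eq.~\eqref{eq:loss}. Let $\Theta_t$ solve either Eq.~\eqref{eq:flow} or Eq.~\eqref{eq:langevin}. Let $\Gamma_t$ solve the same equation with $\Loss\equiv0$, with the same initial value and noise. For fixed $t$, $x$, and $l$, the solution exists on $[0,t]$ with probability tending to one as $n\to\infty$, and
\[
\big\|u^{(l-1)}(x;\Theta_t)-u^{(l-1)}(x;\Gamma_t)\big\|+\big\|\nabla h_1^{(l)}(x;\Theta_t)-\nabla h_1^{(l)}(x;\Gamma_t)\big\|\to0\quad\text{in probability.}
\]
Consequently, each expectation in Eq.~\eqref{eq:SG} for $(\Theta_t,\Theta_{t'})$, restricted to a suitable event of probability tending to one, differs from its loss-free counterpart by $o(1)$.
\end{theorem}

For Eq.~\eqref{eq:langevin}, this is the sense in which Theorem~\ref{thm:main} describes trained networks. We do not bound the expectation on the discarded event.

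For Eq.~\eqref{eq:flow}, Theorem~\ref{thm:train} extends Theorem~\ref{thm:false}(b) to these losses when $\phi'$ is Lipschitz. Indeed, $G^{(1)}$ does not depend on the parameters, and discarding an event can only decrease $\E\|\nabla h_1^{(2)}\|^2$. So whenever the trained $G^{(2)}(t,t)$ exists, it is at least the loss-free value, which diverges by Appendix~\ref{app:false}. Theorem~\ref{thm:train} is proved in Appendix~\ref{app:train}.

\section{Conclusions}\label{sec:conclusions}
The main theorem of~\cite{zhang} is false, and no scalar factor repairs it. Its two limiting properties do hold for a time average of the tangent kernel under the Langevin dynamics of~\cite{avidan}. They then express that the chords of one function $F$ interpolate between $F'(1)$ and $F(1)-F(0)$. We proved this for all Lipschitz activations without a loss, and transferred it in probability to trained networks with smooth activations. Training with a nonsmooth activation is not covered.

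\appendix
\section*{Appendix}

\section{Full Proof of Theorem~\ref{thm:false}}\label{app:false}
Here $\Theta_t=(1-\lambda t)\Theta_0$ has i.i.d.\ $\mathcal N(0,v)$ entries, with $v=(1-\lambda t)^2\to\infty$. Put $q=\|u^{(0)}\|^2=\GP^{(1)}(x,x)>0$. Then $G^{(1)}(t,t)=q$. Separating the two layers of parameters gives
\[
\|\nabla h_1^{(2)}\|^2=\|u^{(1)}\|^2+\frac{\sigma^2q}{n_1}\sum_{j=1}^{n_1}\big(W^{(2)}_{1j}\big)^2\phi'\big(h_j^{(1)}\big)^2 .
\]
Each $h_j^{(1)}$ is $\mathcal N(0,vq)$ and independent of $W^{(2)}$. The expectations therefore do not depend on the width, and for $v>0$,
\[
G^{(2)}(t,t)=S^{(2)}(t,t)+\sigma^2\sqrt{\frac{vq}{2\pi}}\int_{\mathbb R}\phi'(z)^2\,\e^{-z^2/(2vq)}\dif z .
\]
The integral is nondecreasing in $v$. It is positive because $\phi$ is Lipschitz and nonconstant. At $t=0$ we have $v=1$, and the display is the recursion defining $\NTK^{(2)}$ from $\GP^{(2)}$. This proves (a). Since $S^{(2)}(t,t)\ge0$, the display also gives $G^{(2)}(t,t)\to\infty$. In (b), the case $l=1$ thus forces $a(t)\to1$, while the case $l=2$ forces $a(t)\to0$. \qed

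\section{Full Proof of Theorem~\ref{thm:main}}\label{app:main}
Call $(\Theta,\Theta')$ a \emph{Gaussian pair of type} $(v,v',c)$ if the pairs of corresponding coordinates are i.i.d.\ centered Gaussian with covariance $\Sigma=\left(\begin{smallmatrix}v&c\\c&v'\end{smallmatrix}\right)$, where $v,v'>0$. The matrix $\Sigma$ may be singular.

\begin{lemma}\label{lem:width}
For a Gaussian pair, the limits in Eq.~\eqref{eq:SG} exist and are continuous in $(v,v',c)$. They satisfy $S^{(1)}=G^{(1)}=\GP^{(1)}$ and
\begin{equation}\label{eq:rec}
S^{(l+1)}=\sigma^2\big(1+\E[\phi(U)\phi(V)]\big),\qquad
G^{(l+1)}=S^{(l+1)}+c\,\sigma^2\,\E[\phi'(U)\phi'(V)]\,G^{(l)} .
\end{equation}
Here $(U,V)$ is centered Gaussian with $\E[UV]=cS^{(l)}$. Its variances are $v\lim\E\|u^{(l-1)}(x;\Theta)\|^2$ and $v'\lim\E\|u^{(l-1)}(x';\Theta')\|^2$, which are positive and do not depend on $c$.
\end{lemma}

\begin{proof}
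Primes on $h$ and $u$ denote evaluation at $(x';\Theta')$. Because of the biases, every preactivation has a density, so the chain rule applies almost surely. Let $\Xi$ be an independent standard Gaussian vector in parameter space, and let a dot denote the derivative in the direction $\Xi$. Then
\begin{equation}\label{eq:probe}
\langle\nabla h_1,\nabla h_1'\rangle=\E\big[\dot h_1\dot h_1'\mid\Theta,\Theta'\big].
\end{equation}

\emph{One layer.} Let $M^{(l)}$ be the $4\times4$ Gram matrix of $(u^{(l)},u'^{(l)},\dot u^{(l)},\dot u'^{(l)})$. It lies in $\mathcal M=\{M\succeq0: M_{11},M_{22}\ge\sigma^2\}$. Let $\theta_i,\theta_i',\xi_i$ be the $i$-th rows of $\Theta,\Theta',\Xi$ in layer $l$. Writing $u=u^{(l-1)}$, we have
\[
Z_i:=\big(h_i^{(l)},h_i'^{(l)},\dot h_i^{(l)},\dot h_i'^{(l)}\big)
=\big(\theta_iu,\ \theta_i'u',\ \xi_iu+\theta_i\dot u,\ \xi_iu'+\theta_i'\dot u'\big).
\]
Given the earlier layers of $\Theta,\Theta',\Xi$, the $Z_i$ are therefore i.i.d.\ $\mathcal N(0,Q(M^{(l-1)}))$, where, in $2\times2$ blocks,
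\[
Q\begin{pmatrix}A&B\\B^\top&D\end{pmatrix}=\begin{pmatrix}\Sigma\circ A&\Sigma\circ B\\ \Sigma\circ B^\top&A+\Sigma\circ D\end{pmatrix}.
\]
With $\psi(z)=\big(\phi(z_1),\phi(z_2),\phi'(z_1)z_3,\phi'(z_2)z_4\big)^\top$ and $\iota=(1,1,0,0)^\top$, Eq.~\eqref{eq:net} gives
\[
M^{(l)}=\sigma^2\Big(\iota\iota^\top+\frac1{n_l}\sum_{i=1}^{n_l}\psi(Z_i)\psi(Z_i)^\top\Big).
\]
Its conditional mean is $T(M^{(l-1)})$, where $T(M)=\sigma^2\big(\iota\iota^\top+\E[\psi(Z)\psi(Z)^\top]\big)$ for $Z\sim\mathcal N(0,Q(M))$.

\emph{Continuity.} The map $T\colon\mathcal M\to\mathcal M$ is jointly continuous in $(M,\Sigma)$. To see this, take a convergent sequence of arguments, with covariances $Q_k\to Q$. Applying $Q_k^{1/2}$ and $Q^{1/2}$ to one standard Gaussian vector gives $Z^k\to Z$ in $L^4$. The variances of the first two coordinates stay in a compact subset of $(0,\infty)$, so their laws are all bounded by a multiple of one Gaussian measure $\mu$. Approximating $\phi'$ in $L^4(\mu)$ by bounded continuous functions shows that $\phi'$ of these coordinates converges in $L^4$. By H\"older's inequality, $\psi(Z^k)\to\psi(Z)$ in $L^2$, as required.

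\emph{The limit.} We have $\|\psi(z)\|\le C(1+\|z\|)$. Gaussian moments and Jensen's inequality give
\begin{equation}\label{eq:moment}
\E\|Z_i\|^4\le C\,\E\|M^{(l-1)}\|^2,\qquad \E\|M^{(l)}\|^2\le C\big(1+\E\|Z_i\|^4\big).
\end{equation}
By induction, these moments are bounded uniformly in the widths. Conditional independence then yields
\[
\E\|M^{(l)}-T(M^{(l-1)})\|^2\le C/n_l .
\]
The matrix $M^{(0)}$ is deterministic. By induction and continuity, $M^{(l)}\to M_*^{(l)}:=T^l(M^{(0)})$ in probability, and the $L^2$ bound gives convergence of the means. Since $Q$ is linear, Eq.~\eqref{eq:probe} shows that
\[
S^{(l)}=\big(M_*^{(l-1)}\big)_{12},\qquad G^{(l)}=Q\big(M_*^{(l-1)}\big)_{34}=S^{(l)}+c\,\big(M_*^{(l-1)}\big)_{34}.
\]
Both are continuous in $\Sigma$. Finally, $M^{(0)}$ has $B=D=0$. Whenever $B=0$, the last two coordinates of $Z$ are centered and independent of the first two, which we call $(U,V)$. Hence $T(M)$ again has $B=0$, and $T(M)_{34}=\sigma^2\E[\phi'(U)\phi'(V)]\,Q(M)_{34}$. This gives Eq.~\eqref{eq:rec}.
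\end{proof}

\begin{lemma}[Price's formula]\label{lem:price}
Let $(U,V)$ be centered Gaussian with fixed standard deviations $a,b>0$ and covariance $r$. Then $P(r)=\E[\phi(U)\phi(V)]$ is $C^1$ on $[-ab,ab]$, and $P'(r)=\E[\phi'(U)\phi'(V)]$.
\end{lemma}

\begin{proof}
Let $H_k$ be the orthonormal Hermite basis, for which $\E[H_j(U/a)H_k(V/b)]=\delta_{jk}(r/ab)^k$. Expand $\phi(a\,\cdot)=\sum\alpha_kH_k$ and $\phi(b\,\cdot)=\sum\beta_kH_k$. Gaussian integration by parts gives $a\phi'(a\,\cdot)=\sum\sqrt k\,\alpha_kH_{k-1}$, and likewise for $b$. Since $\phi'$ is bounded, $\sum k|\alpha_k\beta_k|<\infty$. So $P(r)=\sum\alpha_k\beta_k(r/ab)^k$ may be differentiated term by term on the closed interval. The resulting series is that of $\E[\phi'(U)\phi'(V)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $S^{(l)}_\rho$ and $G^{(l)}_\rho$ for the kernels of type $(1,1,\rho)$, with $\rho\in[0,1]$. The pair $(\Theta_t,\Theta_{t'})$ has this type with $\rho=\e^{-\kappa|t-t'|}$, so its kernels exist by Lemma~\ref{lem:width}. At $\rho=1$, Eq.~\eqref{eq:rec} is the definition of the NNGP kernel and the NTK.

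Put $F_l(\rho)=\rho S_\rho^{(l)}$. We claim that $F_l$ is $C^1$ on $[0,1]$ with $F_l'(\rho)=G_\rho^{(l)}$. This is clear for $l=1$. By Eq.~\eqref{eq:rec}, $F_{l+1}(\rho)=\rho\sigma^2\big(1+P(F_l(\rho))\big)$, where $P$ is as in Lemma~\ref{lem:price} and does not depend on $\rho$. By induction,
\[
F_{l+1}'(\rho)=S_\rho^{(l+1)}+\rho\,\sigma^2\,\E[\phi'(U)\phi'(V)]\,G_\rho^{(l)}=G_\rho^{(l+1)},
\]
which proves the claim. In particular,
\[
F_l(0)=0,\qquad F_l(1)=\GP^{(l)},\qquad F_l'(1)=\NTK^{(l)} .
\]
If $\lambda=0$, then Eq.~\eqref{eq:Kbar} averages the constant $F_l'(1)$. If $\kappa t>0$, the substitution $\rho=\e^{-\kappa\tau}$ gives
\[
\Kbar^{(l)}(t)=\frac1{1-\rho_t}\int_{\rho_t}^1F_l'(\rho)\dif\rho=\frac{F_l(1)-F_l(\rho_t)}{1-\rho_t},
\]
which is Eq.~\eqref{eq:secant}. The quotient tends to $F_l'(1)$ as $t\downarrow0$ and to $F_l(1)$ as $t\to\infty$.
\end{proof}

\section{Full Proof of Corollary~\ref{cor:start}}\label{app:start}
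Put $v_t=1+(\sigma_0^2-1)\e^{-2\kappa t}$. For $0\le\tau\le t$, the pair $(\Theta_t,\Theta_{t-\tau})$ has type $(v_t,v_{t-\tau},\e^{-\kappa\tau}v_{t-\tau})$. These types stay in a compact set with positive variances. For fixed $\tau$, they tend to $(1,1,\e^{-\kappa\tau})$ as $t\to\infty$. By the continuity in Lemma~\ref{lem:width} and dominated convergence, the limit in the corollary equals
\[
\kappa\int_0^\infty\e^{-\kappa\tau}F_l'(\e^{-\kappa\tau})\dif\tau=F_l(1)-F_l(0)=\GP^{(l)},
\]
as claimed. \qed

\section{Full Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Fix inputs $x_1,\dots,x_m$ and real numbers $\alpha_1,\dots,\alpha_m$. At finite width, the function $f(\Theta)=\sum_a\alpha_ah_1^{(l)}(x_a;\Theta)$ is square integrable. For a pair of type $(1,1,\rho)$, its multivariate Hermite expansion gives $\E[f(\Theta)f(\Theta')]=\sum_kw_k\rho^k$ with $w_k\ge0$. Also, $\E[h_1^{(l)}h_1'^{(l)}]=\rho\,\E\langle u^{(l-1)},u'^{(l-1)}\rangle\to F_l(\rho)$. Hence, for $\rho\in[0,1)$,
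\[
J(\rho):=\sum_{a,b}\alpha_a\alpha_b\,\frac{F_l(1)-F_l(\rho)}{1-\rho}(x_a,x_b)=\lim\sum_{k\ge1}w_k\big(1+\rho+\dots+\rho^{k-1}\big),
\]
where the limit is in the widths. So $J$ is nondecreasing and convex. It extends continuously to $\rho=1$ because $F_l$ is $C^1$. Thus $0\le J(\rho_t)-J(0)\le\rho_t\big(J(1)-J(0)\big)$. The numbers $J(0)$, $J(\rho_t)$, and $J(1)$ are the quadratic forms of $\GP^{(l)}$, $\Kbar^{(l)}(t)$, and $\NTK^{(l)}$ at $\alpha$, which proves both assertions. \qed

\section{Full Proof of Theorem~\ref{thm:train}}\label{app:train}
\emph{Deterministic bounds.} Let $\mathcal B_R$ be the set of parameters with $\|\Theta^{(l)}\|_{\mathrm{op}}\le R\sqrt n$ for all $l$. Let $\delta$ denote the difference between values at two points of $\mathcal B_R$. Induction on $l$ in Eq.~\eqref{eq:net} gives, with constants depending on $R$ and the input,
\begin{equation}\label{eq:det}
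\|u^{(l-1)}\|\le C,\qquad \|\delta u^{(l-1)}\|\le C\|\delta\Theta\|/\sqrt n,\qquad \|\delta h^{(l)}\|\le C\|\delta\Theta\| .
\end{equation}
Fix a neuron $h_i^{(l)}$. Let $g^{(k)}$ and $p^{(k)}$ be its gradients in $h^{(k)}$ and $s^{(k)}$. Then $g^{(l)}$ is a fixed unit vector, and for $k<l$,
\begin{equation}\label{eq:back}
p^{(k)}=\frac{\sigma}{\sqrt n}\,W^{(k+1)\top}g^{(k+1)},\qquad g^{(k)}=\phi'(h^{(k)})\circ p^{(k)} .
\end{equation}
The block of $\nabla h_i^{(l)}$ in layer $k\le l$ is $g^{(k)}u^{(k-1)\top}$. Thus $\|g^{(k)}\|$ and $\|\nabla h_i^{(l)}\|$ are at most $C$ on $\mathcal B_R$.

\emph{The loss moves the parameters by a bounded amount.} A standard Gaussian $m\times m'$ matrix has expected operator norm at most $\sqrt m+\sqrt{m'}$; see~\cite[Section 7.3]{vershynin}. Let $\mathcal A_R$ be the event that $\Gamma_\tau\in\mathcal B_R$ for all $\tau\le t$. Then $\mathbb P(\mathcal A_R^c)\le C_0/R$, with $C_0$ independent of $R$ and $n$. For Eq.~\eqref{eq:flow}, this is Markov's inequality, since $\Gamma_\tau=(1-\lambda\tau)\Theta_0$. For Eq.~\eqref{eq:langevin}, it is Doob's maximal inequality for the submartingales $\|\e^{\kappa\tau}\Gamma_\tau^{(l)}\|_{\mathrm{op}}$.

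The difference $\Delta_\tau=\Theta_\tau-\Gamma_\tau$ starts at $0$ and solves $\dif\Delta_\tau/\dif\tau=-\nabla\Loss(\Gamma_\tau+\Delta_\tau)$, with an extra term $-\kappa\Delta_\tau$ in the case of Eq.~\eqref{eq:langevin}. The right side is continuous in $\tau$ and locally Lipschitz in $\Delta_\tau$. A unique solution therefore exists for as long as it stays bounded, and in both cases $\|\Delta_\tau\|\le\int_0^\tau\|\nabla\Loss(\Theta_r)\|\dif r$.

Put $Y_\tau=1+\sum_a\|h^{(L)}(x_a;\Gamma_\tau)\|$. The constants in Eq.~\eqref{eq:moment} need only an upper bound on the parameter variance, so $\E Y_\tau\le C$ for $\tau\le t$. On $\mathcal A_R$, and as long as $\|\Delta_\tau\|\le\sqrt n$, we have $\Theta_\tau\in\mathcal B_{R+1}$. Eqs.~\eqref{eq:loss} and~\eqref{eq:det} then give $\|\nabla\Loss(\Theta_\tau)\|\le C(Y_\tau+\|\Delta_\tau\|)$. By Gr\"onwall's inequality,
\[
\|\Delta_\tau\|\le C\e^{Ct}\int_0^tY_r\dif r ,
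\]
and the right side has bounded mean. Let $n\to\infty$ and then $R\to\infty$. It follows that, with probability tending to one, the solution exists on $[0,t]$ and $\|\Delta_\tau\|$ never reaches $\sqrt n$. It also follows that $\|\Delta_t\|$ is bounded in probability.

\emph{A bounded displacement changes little.} Now let $\delta$ compare $\Theta_t$ with $\Gamma_t$, on $\mathcal A_R\cap\{\|\Delta_t\|\le\sqrt n\}$. Eq.~\eqref{eq:det} gives $\|\delta u^{(k)}\|\to0$ in probability, and Eq.~\eqref{eq:back} gives
\[
\|\delta g^{(k)}\|\le C\|\delta g^{(k+1)}\|+C\|\Delta_t\|\Big(n^{-1/2}+\max_j\big|p_j^{(k)}(\Gamma_t)\big|\Big),\qquad \delta g^{(l)}=0 .
\]
It remains to show that the maximum tends to $0$ in probability. Work at $\Gamma_t$, whose entries are i.i.d.\ $\mathcal N(0,v)$ for some $v\ge0$. Let a dot now denote the derivative in $s_j^{(k)}$, so that $\|\dot u^{(k)}\|=\sigma/\sqrt n$. For $m>k$, each coordinate of $\dot h^{(m)}$ is $\mathcal N(0,v\|\dot u^{(m-1)}\|^2)$ given the earlier layers. Together with Jensen's inequality, this gives
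\[
\E\big(\dot h_1^{(m)}\big)^4=3v^2\,\E\|\dot u^{(m-1)}\|^4,\qquad \E\|\dot u^{(m)}\|^4\le C\,\E\big(\dot h_1^{(m)}\big)^4 .
\]
Hence $\E(p_j^{(k)})^4=\E(\dot h_i^{(l)})^4\le C/n^2$, and so $\E\max_j|p_j^{(k)}|^4\le C/n$. Thus every $\|\delta g^{(k)}\|$ tends to $0$ in probability, and so does $\|\delta\nabla h_i^{(l)}\|$. Letting $R\to\infty$ removes the restriction to $\mathcal A_R$.

\emph{Expectations.} Let $X_n$ be one of the inner products in Eq.~\eqref{eq:SG} for $(\Theta_t,\Theta_{t'})$, and let $X_n^0$ be its loss-free counterpart. The loss-free vectors have norms bounded in probability, so $X_n-X_n^0\to0$ in probability. Choose $\varepsilon_n\to0$ so that $\mathcal E_n=\{|X_n-X_n^0|\le\varepsilon_n\}$ has probability tending to one. By Eqs.~\eqref{eq:probe} and~\eqref{eq:moment}, $X_n^0$ is bounded in $L^2$. Therefore $\big|\E[X_n\mathbf 1_{\mathcal E_n}]-\E X_n^0\big|\le\varepsilon_n+C\,\mathbb P(\mathcal E_n^c)^{1/2}\to0$. \qed

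\end{document}
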